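# Convergence of the proximal-subgradient-d.c. algorithm to global minimizers, with a polynomial-time approximation scheme for graph Fourier modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a ratio of two convex, positively homogeneous functions on $\mathbb R^n$. Qi, Huang, Yang and Huang proved that the accumulation points of their proximal-subgradient-d.c. algorithm (PS-DCA) are critical points. We show that, for explicit choices of the free parameters of the same iteration, every accumulation point is a global minimizer. The objective values converge at the optimal rate $O(k^{-2/(n-1)})$. At the cost of a logarithmic factor, suitable parameters also make the entire sequence converge, with no Kurdyka–Łojasiewicz assumption. For generalized graph Fourier modes we construct a second selection rule by linear programming. On every directed graph it leads to an exact mode in finitely many steps. On undirected graphs, for each fixed mode index and each fixed $\epsilon>0$, it gives relative error $\epsilon$ after polynomially many steps. This yields a polynomial-time approximation scheme, although computing the second mode exactly is strongly NP-hard.

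**Key words:** single-ratio fractional programming, global minimizer, d.c. optimization, generalized graph Fourier mode, approximation scheme

## 1 Introduction

Let $T,B:\mathbb R^n\to[0,\infty)$ be convex and positively homogeneous. Assume that the origin is their only common zero and that $\Omega:=\{x\mid B(x)>0\}$ is nonempty. We consider

$$P_1:\qquad E^*:=\min_{x\in\Omega}E(x),\qquad E(x):=\frac{T(x)}{B(x)}.$$

The motivating example comes from graph signal processing [2, 3, 4]. Take a directed graph on $\mathcal V=\{1,\dots,n\}$ with weights $w_{ij}\ge0$, and let $Q=\mathrm{diag}(q_1,\dots,q_n)$ with $q_i>0$. Put $\langle y,z\rangle_Q=y^\top Qz$. For $2\le r\le n$, an $r$-th generalized graph Fourier mode is a solution of

$$\min_{y\in X}\ G(y):=\sum_{i,j}w_{ij}[y_i-y_j]_+\quad\text{s.t.}\quad\|y\|_Q=1.\tag{1.1}$$

Here $X$ is the $Q$-orthogonal complement of the preceding $r-1$ modes, the first of which is constant. We allow $X$ to be any subspace of codimension $r-1$.

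The convergence theory of proximal methods for such problems is mainly about stationarity. The inverse power method [5] and the steepest descent method of [6] accumulate at critical points. For proximal subgradient methods, convergence of the entire sequence to a stationary point is known under Kurdyka–Łojasiewicz assumptions [7, 8]. Active-set and randomized methods strengthen criticality to directional stationarity [8, 9, 10].

Qi, Huang, Yang and Huang [1] introduced PS-DCA, in which each proximal step is followed by one step of the d.c. algorithm (DCA) from the origin. This step uses a freely chosen $w^k\in\partial B(0)$. Their Theorem 5.3 states that all accumulation points are critical, and that they form either a single point or a continuum. Their Theorem 6.1 excludes the continuum for (1.1) when $G$ has finitely many feasible zeros. They observe numerically that the DCA step avoids poor local minimizers, and they ask for further rules for choosing $w^k$.

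Global guarantees are harder to obtain. For $B=\|\cdot\|$, Problem $P_1$ asks for the largest ball about the origin inside a convex set. Such radii cannot be approximated within a constant factor in oracle-polynomial time [11]. Inapproximability of the $\ell_1/\ell_2$ ratio on general subspaces is studied in [12]. For the second mode of an undirected graph, Räcke's tree decompositions [13] give a factor $O(\log n)$. We know of no earlier constant-factor approximation, even in this case.

We strengthen both theorems of [1], changing only the choice of parameters in the iteration.

* **Problem $P_1$ (Theorem 4.3).** Every accumulation point is a global minimizer, and $E(x^k)-E^*=O(k^{-2/(n-1)})$. This exponent is optimal. When $T$ and $B$ are positive off the origin, a perturbed rule makes the entire sequence converge, at the cost of a factor $\ln k$ in the rate. This holds for step sizes $O(1/k)$ without further assumptions on $T$ and $B$, and for the step sizes of [1] when $T$ and $B$ are semialgebraic.
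* **Graph Fourier modes (Theorem 5.4).** The iterates reach an exact solution of (1.1) in finitely many steps, with no condition on the zeros of $G$. On undirected graphs, relative error $\epsilon$ is reached in $N^{O(r^3/\epsilon^3)}$ steps, up to a squared logarithm of the initial ratio $E(x^0)/E^*$. Here $N$ is polynomial in the input size. The bound extends to directed graphs with boundedly unbalanced cuts.

The polynomial bound is the principal new result. Both theorems let the DCA regularization parameter tend to zero, whereas [1] bounds it below. Proposition 4.4 shows that with such a lower bound no choice of $w^k$ can guarantee global optimality.

Several tools are borrowed. Lemma 3.1 is the construction of Dudley [14] and Bronshtein–Ivanov [15], listed in van der Corput order. The perturbation in (3.1) follows the idea of viscosity selection [16]. Lemma 5.1 is a pseudo-Poincaré inequality (compare [17]), which we prove by combining ball growing for spreading metrics [18, 19] with a Vitali covering. Lemma 5.3 ends with Maurey's sampling argument [20]. Recovering a good cut from a correlated vector is in the spirit of Andersen and Lang [21].

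Section 2 collects preliminaries. Section 3 recalls PS-DCA and gives the first selection rule, which Section 4 analyzes. Section 5 treats graph Fourier modes, and Section 6 concludes. The lower bounds are proved in the appendices.

## 2 Notations and preliminaries

Let $\mathcal S$ be the Euclidean unit sphere and $P_C$ the projection onto a closed convex set $C$. Put

$$K:=\partial T(0),\qquad L:=\partial B(0),\qquad\beta:=\max_{\mathcal S}B.$$

We use the following standard facts [22]. The sets $K$ and $L$ are compact and convex, with support functions $T$ and $B$. Moreover $\partial T(x)=\{p\in K\mid\langle p,x\rangle=T(x)\}$ and $\operatorname{prox}_{\lambda T}=I-P_{\lambda K}$, and likewise for $B$.

Let $\mathcal M$ be the set of global minimizers of $E$ on $\mathcal S\cap\Omega$. An accumulation point $x$ of a minimizing sequence in $\mathcal S\cap\Omega$ satisfies $T(x)=E^*B(x)$. Since $x\ne0$, this forces $B(x)>0$, so $x\in\mathcal M$. In particular, $\mathcal M$ is nonempty and compact.

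One case of Theorem 4.3 uses the nonsmooth Łojasiewicz inequality, in which $\partial$ denotes the limiting subdifferential.

**Theorem 2.1** ([23, Theorem 3.1]). *Let $\Phi$ be semialgebraic, with closed domain on which it is continuous, and let $0\in\partial\Phi(\bar z)$. There are $\theta\in[0,1)$ and $C>0$ such that $|\Phi(z)-\Phi(\bar z)|^\theta\le C\|g\|$ for all $z$ near $\bar z$ and all $g\in\partial\Phi(z)$.*

## 3 PS-DCA and a subgradient selection for Problem $P_1$

**Algorithm 1** (PS-DCA [1]). Input $x^0\in\mathcal S\cap\Omega$ and $\epsilon'>0$. For $k=0,1,\dots$:

1. Take $\lambda_k>0$ and $v^k\in\partial B(x^k)$. Set $l^k=\operatorname{prox}_{\lambda_kT}(x^k+\lambda_kE(x^k)v^k)$ and $c_k=E(l^k)$.
2. Take $\rho_k>0$ and $w^k\in L$. Set $t^k=\operatorname{prox}_{T/\rho_k}(c_kw^k/\rho_k)$.
3. If $T(t^k)-c_kB(t^k)<-\epsilon'$, call $k$ *accepted* and set $x^{k+1}=t^k/\|t^k\|$. Otherwise set $x^{k+1}=l^k/\|l^k\|$.

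We write
$$E_k:=E(x^k),\qquad e_k:=E_k-E^*,\qquad\tau_k:=\sqrt{\epsilon'\rho_k}.$$

To define the selection, let $n\ge2$ and $\gamma:=2/(n-1)$. Fix a number $\hat\beta\ge\beta$ and a Lipschitz surjection $\varphi:[0,1]^{n-1}\to\mathcal S$, such as spherical coordinates. Expand $k$ in base $2^{n-1}$, and identify its digits, least significant first, with vectors $\mathbf k_0,\mathbf k_1,\ldots\in\{0,1\}^{n-1}$. Put
$$\zeta^k:=\sum_{j\ge0}2^{-j-1}\mathbf k_j,\qquad z^k:=P_L\big(2\hat\beta\varphi(\zeta^k)\big).$$
Given $a\in L$ and $\delta_k\in[0,1]$, the rule is
$$w^k:=(1-\delta_k)z^k+\delta_ka.\tag{3.1}$$
It depends on neither $T$ nor the iterates.

**Lemma 3.1.** *There is $C_0$ such that, for every $x\in\mathcal S$, any $J$ consecutive indices include an index $k$ with $B(x)-\langle z^k,x\rangle\le C_0J^{-\gamma}$.*

**Proof.** Take $z\in\partial B(x)$. Since $\|z\|\le\hat\beta$, there is $s\ge\hat\beta$ such that $y:=z+sx$ has norm $2\hat\beta$.

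Any $2^{(n-1)j}$ consecutive integers realize all values of $(\mathbf k_0,\dots,\mathbf k_{j-1})$. The corresponding points $\zeta^k$ therefore meet every dyadic cube of side $2^{-j}$. Hence one of the $J$ indices gives a point $y':=2\hat\beta\varphi(\zeta^k)$ with $\|y-y'\|\le CJ^{-1/(n-1)}$.

The projection inequality $\langle y'-z^k,z-z^k\rangle\le0$ yields
$$s\langle x,z-z^k\rangle\le\langle y-y',z-z^k\rangle-\|z-z^k\|^2\le\tfrac14\|y-y'\|^2.$$
Since $\langle x,z\rangle=B(x)$, the claim follows. ∎

## 4 Convergence analysis of PS-DCA

The two lemmas below hold for all parameter choices. The first is essentially [1, Lemma 5.1].

**Lemma 4.1** (Monotonicity). *We have $l^k\in\Omega$, $E_{k+1}\le c_k\le E_k$, and*
$$\|l^k-x^k\|^2\le\lambda_kB(l^k)(e_k-e_{k+1}).\tag{4.1}$$
*If $\{\lambda_k\}$ is bounded, then so is $\{l^k\}$.*

**Proof.** The optimality condition for $l^k$ is
$$p^k:=E_kv^k+(x^k-l^k)/\lambda_k\in\partial T(l^k)\subseteq K.\tag{4.2}$$
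Since $T(x^k)=E_k\langle v^k,x^k\rangle$, it gives
$$T(l^k)\le T(x^k)+\langle p^k,l^k-x^k\rangle\le E_kB(l^k)-\|l^k-x^k\|^2/\lambda_k.$$
If $B(l^k)=0$, this forces $l^k=x^k\in\Omega$, a contradiction. Divide by $B(l^k)$, and note that Step 3 ensures $E_{k+1}\le c_k$. This proves the inequalities. Finally, (4.2) gives $\|l^k-x^k\|=O(\lambda_k)$. ∎

The second lemma is a quantitative form of the global optimality condition $E(x^*)L\subseteq K$ of [1, Theorem 3.3].

**Lemma 4.2** (Contraction of the gap). *Let $x^*\in\mathcal M$, $b:=B(x^*)$ and $\sigma_k:=b-\langle w^k,x^*\rangle\ge0$. Then*
$$e_{k+1}\le\Big(1-\frac b\beta\Big)e_k+\frac{E_k\sigma_k+\tau_k}{\beta}.\tag{4.3}$$
*If $k$ is accepted, then also $T(x^{k+1})\le c_k\langle w^k,x^{k+1}\rangle$.*

**Proof.** Put $p=P_K(c_kw^k)$ and $d=c_kw^k-p$. Then $t^k=d/\rho_k$ and $p\in\partial T(d)$, so
$$T(d)=c_k\langle w^k,d\rangle-\|d\|^2\le c_kB(d)-\|d\|^2.$$
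The equality proves the last assertion.

If $k$ is accepted, then $E_{k+1}=E(d)\le c_k-\|d\|/\beta$. Otherwise $\|d\|^2/\rho_k\le\epsilon'$, so $\|d\|\le\tau_k$, and $E_{k+1}=c_k$. In both cases
$$E_{k+1}\le c_k-(\|d\|-\tau_k)/\beta.$$
Now insert $\|d\|\ge\langle d,x^*\rangle\ge c_k(b-\sigma_k)-E^*b$ and use $c_k\le E_k$. ∎

For $a\in L$ and $x\in\Omega$, put $\psi(x):=1-\langle a,x\rangle/B(x)\ge0$. We call $a$ *generic* if $\psi$ has a unique minimizer $x_a$ on $\mathcal M$.

If $L$ has nonempty interior, then almost every $a\in L$ is generic. Indeed, the support function of the compact set $\{x/B(x)\mid x\in\mathcal M\}$ is differentiable almost everywhere, and at such points the maximizer is unique. The interior of $L$ is nonempty whenever $B>0$ off the origin, which covers the sphere-constrained model of [1].

**Theorem 4.3.** *Let $w^k$ be given by (3.1), where either $\delta_k\equiv0$ or $\delta_k=k^{-\gamma}\ln k$ for all large $k$. Suppose $\rho_k=O(k^{-2\gamma})$.*

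*(1) For arbitrary $\lambda_k>0$ and $x^0$,*
$$E(x^k)-E^*=O(k^{-\gamma}+\delta_k),$$
*and every accumulation point of $\{x^k\}$ is a global minimizer of Problem $P_1$.*

*(2) Take the second choice of $\delta_k$, and suppose that $E^*>0$ and $a$ is generic. Then the entire sequence $\{x^k\}$ converges to a global minimizer in each of the following cases:*

* *(a) $\lambda_k=O(1/k)$;*
* *(b) $\{\lambda_k\}$ has positive upper and lower bounds, and $T,B$ are semialgebraic.*

**Proof.** (1) Fix $x^*\in\mathcal M$ and use the notation of Lemma 4.2. By (3.1),
$$\sigma_i\le b-\langle z^i,x^*\rangle+\delta_ib\,\psi(x^*).\tag{4.4}$$
Put $\eta_k=k^{-\gamma}+\delta_k$. As $\gamma\le2$, we have $\eta_i\le4\eta_k$ for $k/2\le i\le k$ and large $k$.

Choose an integer $M\geq1$ with $(1-b/\beta)^M\le1/8$. The interval $[\lceil k/2\rceil,k)$ contains $M$ disjoint blocks of $\lfloor k/(2M)\rfloor$ consecutive indices. By Lemma 3.1 and (4.4), each block contains an index $i$ with $\sigma_i=O(\eta_k)$. Also $\tau_i=O(\eta_k)$. Apply (4.3) at these indices and monotonicity at the others. For large $k$ this gives
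$$e_k\le\tfrac18e_{\lceil k/2\rceil}+C\eta_k,\qquad\text{hence}\qquad\frac{e_k}{\eta_k}\le\frac12\,\frac{e_{\lceil k/2\rceil}}{\eta_{\lceil k/2\rceil}}+C.$$
Thus $e_k/\eta_k$ is bounded. In particular $\{x^k\}$ is a minimizing sequence, and its accumulation points lie in $\mathcal M$.

(2) We first sharpen the rate. Take $x^*=x_a$ and let $A:=\limsup e_k/\delta_k$, which is finite by (1). Put $J_k=\lfloor k(\ln k)^{-1/(2\gamma)}\rfloor$, so that $J_k=o(k)$ and $J_k^{-\gamma}=o(\delta_k)$.

For $i\in[k-J_k,k)$ we have $\delta_i=(1+o(1))\delta_k$ and $\tau_i=o(\delta_k)$. By Lemma 3.1 and (4.4), some such $i$ satisfies $\sigma_i\le b\psi(x_a)\delta_k+o(\delta_k)$. Since $e_k\le e_{i+1}$, inequality (4.3) gives
$$A\le(1-b/\beta)A+(b/\beta)E^*\psi(x_a),\qquad\text{that is,}\qquad A\le E^*\psi(x_a).\tag{4.5}$$

Next we locate the accepted points. If $k$ is accepted, Lemma 4.2 and (3.1) give
$$E^*\le E_{k+1}\le c_k\frac{\langle w^k,x^{k+1}\rangle}{B(x^{k+1})}\le c_k\big(1-\delta_k\psi(x^{k+1})\big).$$
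Hence $E^*\delta_k\psi(x^{k+1})\le c_k-E^*\le e_k$. Suppose that infinitely many indices are accepted. By (4.5), every accumulation point of the corresponding $x^{k+1}$ is a point of $\mathcal M$ at which $\psi\le\psi(x_a)$. Therefore
$$x^{k+1}\to x_a\quad\text{along the accepted indices.}\tag{4.6}$$

We now show that $\sum_k\|l^k-x^k\|<\infty$. By (4.1) and the Cauchy–Schwarz inequality,
$$\sum_{2^j\le k<2^{j+1}}\|l^k-x^k\|\le C\Big(e_{2^j}\sum_{2^j\le k<2^{j+1}}\lambda_k\Big)^{1/2}.\tag{4.7}$$
In case (a), the right side is summable in $j$ by (1).

In case (b), define $\Phi(x,v)=T(x)-E^*\langle v,x\rangle$ for $v\in L$, and $\Phi=+\infty$ otherwise. This function is nonnegative and semialgebraic. By (4.1), $l^k-x^k\to0$. Every accumulation point $(x,v)$ of $(l^k,v^k)$ therefore has $x\in\mathcal M$ and $v\in\partial B(x)$, so it is a zero, and hence a minimizer, of $\Phi$. It also follows that $B(l^k)$ is bounded away from zero.

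Since $x^k$ is normal to $L$ at $v^k$, (4.2) gives
$$\big(e_kv^k+(x^k-l^k)/\lambda_k,\ E^*(x^k-l^k)\big)\in\partial\Phi(l^k,v^k).$$
Moreover $\Phi(l^k,v^k)\ge B(l^k)e_{k+1}$. Apply Theorem 2.1 on finitely many neighborhoods covering the accumulation set. Together with (4.1), this gives $\theta\in(1/2,1)$ such that, for large $k$,
$$e_{k+1}^{2\theta}\le C(e_k^2+e_k-e_{k+1}).$$
Use $e_k^2\le2e_{k+1}^2+2(e_k-e_{k+1})^2$ and $e_k\to0$ to obtain $e_{k+1}^{2\theta}\le C'(e_k-e_{k+1})$. Summation gives $k\,e_{2k}^{2\theta}\le C'e_k$.

Thus $e_k=O(k^{-\alpha})$ implies $e_k=O(k^{-(1+\alpha)/(2\theta)})$. Starting from $\alpha=0$, these exponents tend to $1/(2\theta-1)>1$. So $e_k=O(k^{-\alpha})$ for some $\alpha>1$, and (4.7) is again summable.

Finally, $\|x^{k+1}-x^k\|\le2\|l^k-x^k\|$ whenever $k$ is not accepted. If finitely many indices are accepted, $\{x^k\}$ is a Cauchy sequence. Otherwise let $i$ be the last accepted index before $k$. Then
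$$\|x^k-x_a\|\le\|x^{i+1}-x_a\|+2\sum_{j>i}\|l^j-x^j\|\to0$$
by (4.6). In both cases the limit lies in $\mathcal M$ by (1). ∎

**Remark 1.** The condition $E^*>0$ can always be arranged by replacing $T$ with $T+B$. This does not change the minimizers.

The next proposition shows that the exponent $\gamma$ is optimal and that $\rho_k$ cannot be bounded below. Its proof is in Appendix A.

**Proposition 4.4.** *Let $n\ge2$ and $B=\|\cdot\|$.*

*(1) There is $c(n)>0$ with the following property. For every deterministic method that makes at most $k\ge1$ value, subgradient or proximal queries to $T$, some norm $T$ with $\frac12\|\cdot\|\le T\le\|\cdot\|$ forces the output $x$ to satisfy $E(x)-E^*\ge c(n)k^{-\gamma}$.*

*(2) Given $\epsilon',\rho>0$, there are a norm $T$ and a point $x^0\notin\mathcal M$ at which Algorithm 1 stays for all choices of $\lambda_k$, $w^k$ and $\rho_k\ge\rho$.*

## 5 Application to the generalized graph Fourier mode problem

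By Proposition 4.4, a general numerator requires on the order of $\epsilon^{-(n-1)/2}$ steps. For (1.1) we now remove the dimension from the exponent.

Let $m=n-r+1$, and choose $V\in\mathbb R^{n\times m}$ with range $X$ and $V^\top QV=I$. These are the coordinates used in the proof of [1, Theorem 6.1]. Then (1.1) is Problem $P_1$ on $\mathbb R^m$ with
$$T(x)=G(Vx),\qquad B(x)=\|x\|.\tag{5.1}$$
Put $\bar w_{ij}=(w_{ij}+w_{ji})/2$ and
$$\bar G(y):=\tfrac12\big(G(y)+G(-y)\big)=\sum_{i<j}\bar w_{ij}|y_i-y_j|.$$
For $S\subseteq\mathcal V$, write $q(S)=\sum_{i\in S}q_i$ and $\operatorname{cut}(S)=\bar G(\mathbf 1_S)$. Let $q_{\min}=\min_iq_i$. Since $X=-X$,
$$\bar G(y)\ge E^*\|y\|_Q\qquad(y\in X).\tag{5.2}$$

### 5.1 Choosing the subgradient $w^k$

We build the subgradients from averaging kernels. For a scale $\nu>0$, let $\mathcal K_\nu$ be the polytope of matrices $\kappa\in\mathbb R^{n\times n}$ satisfying
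$$0\le\kappa_{ij}\le\frac1\nu,\qquad\sum_jq_j\kappa_{ij}\le1,\qquad\sum_iq_i\Big(1-\sum_jq_j\kappa_{ij}\Big)\le(r-1)\nu.$$
Such a kernel spreads each vertex with density at most $1/\nu$, and it may discard a total mass of $(r-1)\nu$.

Consider the problem of minimizing $\Gamma\ge0$ over $\kappa\in\mathcal K_\nu$ subject to
$$\sum_{i,j}q_iq_j\kappa_{ij}d_{ij}\le\Gamma\sum_{i<j}\bar w_{ij}d_{ij}\quad\text{for every pseudometric }d\text{ on }\mathcal V.\tag{5.3}$$
The cone of pseudometrics is defined by $O(n^3)$ linear inequalities. By Farkas' lemma, (5.3) says that the right side minus the left side is a nonnegative combination of them. The problem is therefore a linear program with $O(n^3)$ variables.

Let $(\kappa^\nu,\Gamma_\nu)$ be a solution. For $\nu\le q_{\min}$ we take $(Q^{-1},0)$, and for $\nu\ge q(\mathcal V)$ we take $(0,0)$. If the program is infeasible, we set $\kappa^\nu=0$. By Lemma 5.1 below, this can happen only when $E^*=0$.

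**Algorithm 2** (Selection of $w^k$ for (5.1)).

1. Let $\mathcal D$ consist of the vectors $\pm f/\|f\|_Q$, where $f$ is a nonzero column of some $\kappa^\nu$ with $\nu\in\{2^j\mid j\in\mathbb Z\}$.
2. List all nonempty finite sequences of elements of $\mathcal D$, called *words*, in order of length. Number them $k=0,1,\dots$.
3. Let $g$ be the sum of the entries of word $k$. Set $w^k=V^\top Qg/\|V^\top Qg\|$, or $w^k=0$ if $V^\top Qg=0$.

Only scales between $q_{\min}$ and $q(\mathcal V)$ require a linear program, and
$$N:=|\mathcal D|\le2n\Big(2+\log_2\frac{q(\mathcal V)}{q_{\min}}\Big).\tag{5.4}$$
For $Q=I$ this gives $N=O(n\log n)$.

The following estimate is the main step. It contains no factor depending on $n$, and this is what makes the final bound polynomial.

**Lemma 5.1.** *If $E^*>0$, the linear program is feasible for every $\nu>0$, and $\Gamma_\nu\le48\sqrt{r\nu}/E^*$.*

**Proof.** We may assume $\nu<q(\mathcal V)$. Put $c=E^*/\sqrt r$, and call a set $S$ *thin* if $\operatorname{cut}(S)<c\sqrt{q(S)}$.

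There cannot be $r$ disjoint thin sets $S_1,\dots,S_r$. Indeed, $X$ has codimension $r-1$, so it would contain a nonzero vector $y=\sum_ha_h\mathbf 1_{S_h}$. Then
$$\bar G(y)\le\sum_h|a_h|\operatorname{cut}(S_h)<c\sum_h|a_h|\sqrt{q(S_h)}\le E^*\|y\|_Q,$$
contrary to (5.2).

Apply the minimax theorem to $\mathcal K_\nu$ and the polytope of pseudometrics with $\sum d_{ij}=1$. It then suffices to find, for each fixed $d$, some $\kappa\in\mathcal K_\nu$ satisfying the inequality in (5.3) with $\Gamma=48\sqrt\nu/c$.

Fix $d$ and define
$$\mathcal B_i(s)=\{j\mid d_{ij}\le s\},\qquad\mu_i(s)=q(\mathcal B_i(s)),\qquad R_i=\min\{s\ge0\mid\mu_i(s)\ge\nu\}.$$
The triangle inequality gives $R_j\le R_i+d_{ij}$. We shall find a set $Z$ such that
$$q(Z)\le(r-1)\nu,\qquad\sum_{j\notin Z}q_jR_j\le\frac{48\sqrt\nu}{c}\sum_{i<j}\bar w_{ij}d_{ij}.\tag{5.5}$$
This is enough. Set $\kappa_{ij}=1/\mu_i(R_i)$ when $i\notin Z$ and $j\in\mathcal B_i(R_i)$, and $\kappa_{ij}=0$ otherwise. Then $\kappa\in\mathcal K_\nu$, and the left side of (5.3) is at most $\sum_{i\notin Z}q_iR_i$.

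For each $i$ with $R_i>0$, let $s_i$ maximize $s^2/\mu_i(s)$ over $s\in\{R_i/2,R_i/8,R_i/32,\dots\}$. A maximizer exists because $\mu_i(s)\ge q_i$. Comparing $s_i$ with $s_i/4$ and with $R_i/2$, we obtain
$$\mu_i(s_i)<\nu,\qquad\mu_i(s_i/4)\ge\frac{\mu_i(s_i)}{16},\qquad\frac{s_i}{\sqrt{\mu_i(s_i)}}\ge\frac{R_i}{2\sqrt\nu}.\tag{5.6}$$

Go through these vertices in order of nonincreasing $s_i$. Select a vertex if it lies in none of the balls $\mathcal B_i(s_i)$ with previously selected centers. Let $I$ be the selected set. The balls $\mathcal B_i(s_i)$, $i\in I$, cover $\{j\mid R_j>0\}$. Distinct $i,i'\in I$ satisfy $d_{ii'}>\max(s_i,s_{i'})$, so the balls $\mathcal B_i(s_i/2)$, $i\in I$, are disjoint.

For $i\in I$, put $f_i(j)=[s_i/2-d_{ij}]_+$. We claim that
$$\sum_{i\in I}|f_i(j)-f_i(j')|\le d_{jj'}\qquad(j,j'\in\mathcal V).$$
If at most one term is nonzero, this holds because $f_i$ is $1$-Lipschitz. Otherwise $f_i(j)>0$ and $f_{i'}(j')>0$ for two distinct centers, and the sum equals
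$$\tfrac12(s_i+s_{i'})-d_{ij}-d_{i'j'}\le d_{ii'}-d_{ij}-d_{i'j'}\le d_{jj'}.$$
The claim follows, and it implies
$$\sum_{i\in I}\bar G(f_i)\le\sum_{j<j'}\bar w_{jj'}d_{jj'}.\tag{5.7}$$

At most $r-1$ of the disjoint balls $\mathcal B_i(s_i/2)$ contain a thin set. Let $Z$ be the union of the corresponding larger balls $\mathcal B_i(s_i)$. By (5.6), $q(Z)\le(r-1)\nu$.

For every other $i\in I$, the coarea formula and (5.6) give
$$\bar G(f_i)=\int_0^{s_i/2}\operatorname{cut}(\mathcal B_i(s))\,ds\ge\frac{cs_i}{4}\sqrt{\mu_i(s_i/4)}\ge\frac{cs_i}{16}\sqrt{\mu_i(s_i)}\ge\frac{cR_i\,\mu_i(s_i)}{32\sqrt\nu}.$$
On $\mathcal B_i(s_i)$ we have $R_j\le R_i+s_i\le3R_i/2$. Therefore
$$\sum_{j\in\mathcal B_i(s_i)}q_jR_j\le\frac{48\sqrt\nu}{c}\,\bar G(f_i).$$
These balls cover all $j\notin Z$ with $R_j>0$. Summing and using (5.7) proves (5.5). ∎

We also need the following fact, proved in [4] for undirected graphs with $Q=I$.

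**Lemma 5.2.** *If $E^*>0$, every solution $y^*$ of (1.1) takes at most $r$ distinct values.*

**Proof.** Otherwise the vectors of $X$ that are constant on each level set of $y^*$ form a space of dimension at least two. Choose $z\ne0$ in this space with $\langle z,y^*\rangle_Q=0$. The function $s\mapsto G(y^*+sz)$ is affine near $0$, so $G(y^*+sz)\le E^*$ for some $s\ne0$. But $\|y^*+sz\|_Q>1$, which contradicts optimality. ∎

When $E^*>0$, fix a solution $y^*$ and put
$$\chi:=\bar G(y^*)/G(y^*).$$
By (5.2), $\chi\ge1$. We have $\chi=1$ for undirected graphs, and more generally when weighted in-degrees equal weighted out-degrees, since then $G=\bar G$. If the two directed weights of every cut differ by a factor of at most $\chi_0$, the coarea formula gives $\chi\le(1+\chi_0)/2$.

**Lemma 5.3.** *Let $E^*>0$ and $0<\xi<1$. For every integer $\ell\ge6\cdot10^4\chi^2r^3\xi^{-3}$, some word of length $\ell$ has a sum $g$ satisfying*
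$$\langle g,y^*\rangle_Q\ge(1-\xi)\|g\|_Q>0.$$

**Proof.** Decompose the positive and negative parts of $y^*$ into their superlevel sets. By Lemma 5.2, this gives $y^*=\sum_ha_h\mathbf 1_{S_h}$ with at most $r$ terms and $a_h\neq0$. Sets with coefficients of equal sign are nested, and sets with coefficients of opposite signs are disjoint. Hence
$$\sum_h|a_h|\operatorname{cut}(S_h)=\chi E^*,\qquad\sum_ha_h^2\,q(S_h)\le1.\tag{5.8}$$

Put $\eta=\xi/(100\chi r^{3/2})$. For each $h$, choose a power of two $\nu_h$ with $\eta^2/2<a_h^2\nu_h\le\eta^2$. Let $\phi_{hj}$ be the $j$-th column of $\kappa^{\nu_h}$, and set
$$F_h:=\sum_{j\in S_h}q_j\phi_{hj}\in[0,1]^n,\qquad\Delta_h:=\sum_iq_i\,|\mathbf 1_{S_h}(i)-F_h(i)|.$$
With $S=S_h$ and $\kappa=\kappa^{\nu_h}$, we have
$$\mathbf 1_S(i)-F_h(i)=\mathbf 1_S(i)\Big(1-\sum_jq_j\kappa_{ij}\Big)+\sum_jq_j\kappa_{ij}\big(\mathbf 1_S(i)-\mathbf 1_S(j)\big).$$
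Apply (5.3) to $d_{ij}=|\mathbf 1_S(i)-\mathbf 1_S(j)|$. Lemma 5.1 then gives
$$\Delta_h\le r\nu_h+48\sqrt{r\nu_h}\,\operatorname{cut}(S_h)/E^*.$$
By (5.8),
$$\sum_ha_h^2\Delta_h\le r^2\eta^2+48\sqrt r\,\eta\chi\le\frac{\xi}{2r}.\tag{5.9}$$
The entries of $\mathbf 1_{S_h}-F_h$ lie in $[-1,1]$, so $\|\mathbf 1_{S_h}-F_h\|_Q^2\le\Delta_h$. The vector $\tilde y:=\sum_ha_hF_h$ therefore satisfies
$$\|y^*-\tilde y\|_Q^2\le r\sum_ha_h^2\Delta_h\le\xi/2.$$

This vector is a nonnegative combination of elements of $\mathcal D$, with coefficient sum
$$\Lambda:=\sum_h\sum_{j\in S_h}|a_h|q_j\|\phi_{hj}\|_Q>0.$$
The entries of $\phi_{hj}$ lie in $[0,1/\nu_h]$. Hence
$$\sum_{j\in S_h}q_j\|\phi_{hj}\|_Q^2\le\frac1{\nu_h}\sum_iq_iF_h(i)\le\frac{2a_h^2}{\eta^2}\big(q(S_h)+\Delta_h\big).$$
The Cauchy–Schwarz inequality, (5.8) and (5.9) now give
$$\Lambda^2\le\Big(\sum_ha_h^2q(S_h)\Big)\Big(\sum_h\sum_{j\in S_h}q_j\|\phi_{hj}\|_Q^2\Big)\le\frac3{\eta^2}.$$

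Draw $\ell$ independent elements of $\mathcal D$, each with mean $\tilde y/\Lambda$, and let $g$ be their sum. Then
$$\mathbb E\Big\|y^*-\frac\Lambda\ell g\Big\|_Q^2\le\frac\xi2+\frac{\Lambda^2}{\ell}\le\xi.$$
For some word, $z=\Lambda g/\ell$ thus satisfies $\|y^*-z\|_Q^2\le\xi$. In particular $z\ne0$, and
$$2\langle z,y^*\rangle_Q\ge1-\xi+\|z\|_Q^2\ge2\sqrt{1-\xi}\,\|z\|_Q.$$
This proves the lemma. ∎

### 5.2 Global sequential convergence and complexity of PS-DCA

**Theorem 5.4.** *Apply Algorithm 1 to (5.1), with $w^k$ chosen by Algorithm 2. Suppose that $\epsilon'\rho_k\le c_k^2/(k+1)^2$ whenever $c_k>0$.*

*(1) If $\{\lambda_k\}$ has positive upper and lower bounds, then $\{x^k\}$ is eventually constant, and its final value $x^*$ gives a global solution $Vx^*$ of (1.1). This holds for every directed graph and every initial point.*

*(2) There is an absolute constant $C$ with the following property. If $E^*>0$ and $0<\epsilon\le1$, then for arbitrary $\lambda_k>0$,*
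$$E(x^k)\le(1+\epsilon)E^*\qquad\text{for all }\ k\ge N^{C\chi^2r^3/\epsilon^3}\Big(1+\log_2\frac{E(x^0)}{E^*}\Big)^2.$$
*Here $N$ satisfies (5.4), and $\chi=1$ for undirected graphs.*

**Proof.** Here $b=\beta=1$. For every $x^*\in\mathcal M$, Lemma 4.2 gives
$$E_{k+1}\le E^*+\Big(1-\langle w^k,x^*\rangle+\frac1{k+1}\Big)E_k.\tag{5.10}$$
This is trivial when $c_k=0$. Also $\|V^\top Qg\|\le\|g\|_Q$. So if word $k$ has sum $g$ with $\langle g,Vx^*\rangle_Q>0$, then
$$\langle w^k,x^*\rangle\ge\langle g,Vx^*\rangle_Q/\|g\|_Q.\tag{5.11}$$

(1) The set $\mathcal D$ contains the vectors $\pm q_i^{-1/2}\mathbf 1_{\{i\}}$. The word sums therefore include a lattice of full rank, whose directions are dense. Each sum occurs infinitely often, since one can append pairs $(f,-f)$ to a word. Thus $\limsup_k\langle w^k,x^*\rangle=1$ by (5.11). Monotonicity and (5.10) give $E_k\to E^*$.

We finish with a standard polyhedral argument. Pass to a subsequence along which $x^k\to\bar x\in\mathcal M$. Since $v^k=x^k$, (4.1) and (4.2) give $p^k\to E^*\bar x$. Each $\partial T(l^k)$ is one of the finitely many faces of the polytope $K$, so we may assume that it is a fixed face. This face is closed and hence contains $E^*\bar x$. For these indices,
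$$T(l^k)=\langle E^*\bar x,l^k\rangle\le E^*\|l^k\|,$$
so $E_{k+1}=E^*$. From then on no index is accepted, and (4.1) shows that the iterates do not move.

(2) Put $\xi=\epsilon/6$, $\ell=\lceil6\cdot10^4\chi^2r^3\xi^{-3}\rceil$ and $M=1+\log_2(E_0/E^*)$. Let $h\ge0$ be the least integer with $N^h\ge M$, so that $N^h\le NM$.

Append $h$ pairs $(f,-f)$, $f\in\mathcal D$, to the word supplied by Lemma 5.3. This produces $N^h$ distinct words of length $\ell+2h$ with the same sum. They all occur among the first
$$N^{\ell+2h+1}\le N^{\ell+3}M^2$$
words. Each of their indices $k$ satisfies $k+1\ge\ell\ge1/\xi$.

Take $x^*$ with $Vx^*=y^*$. At each of these indices, (5.10) and (5.11) give $E_{k+1}\le E^*+2\xi E_k$. At the other indices $E_k$ does not increase. Hence, for $k\ge N^{\ell+3}M^2$,
$$E_k\le\frac{E^*}{1-2\xi}+(2\xi)^ME_0\le(1+3\xi)E^*+2\xi\,2^{1-M}E_0=(1+5\xi)E^*.$$
This proves (2). ∎

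The algorithm needs no knowledge of $\epsilon$, $\chi$ or $E^*$. Theorem 5.4 counts exact iterations, each consisting of two convex quadratic programs. The same words also give a statement in the bit model.

**Corollary 5.5.** *Fix $r$ and $\epsilon>0$. For undirected graphs with rational weights, rational $Q$ and a rational subspace $X$ of codimension $r-1$, one can find a nonzero $y\in X$ with $G(y)\le(1+\epsilon)E^*\|y\|_Q$ in deterministic polynomial time.*

**Proof.** We have $E^*=0$ exactly when $X$ contains a nonzero vector that is constant on connected components. Linear algebra finds such a vector if it exists.

Otherwise, scale the elements of $\mathcal D$ to rational vectors with norms in $[1/2,1]$. This at most doubles $\Lambda$, so Lemma 5.3 holds with four times the stated length. Take $\xi=\epsilon/(1+\epsilon)$. For each word of that length, with sum $g$, solve the linear program
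$$\min\{G(y)\mid y\in X,\ \langle g,y\rangle_Q=1\},$$
and keep the solution with the smallest ratio $G(y)/\|y\|_Q$. By (5.4), there are polynomially many words.

For the word of Lemma 5.3, the solution satisfies $G(y)\le E^*/\langle g,y^*\rangle_Q$ and $\|y\|_Q\ge1/\|g\|_Q$. Its ratio is at most $E^*/(1-\xi)=(1+\epsilon)E^*$. ∎

The running time cannot also be polynomial in $1/\epsilon$ unless $\mathrm P=\mathrm{NP}$. The proof is in Appendix B.

**Proposition 5.6.** *For $r=2$, connected undirected graphs and $Q$ given as part of the input, problem (1.1) is strongly NP-hard. It has no fully polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$.*

## 6 Conclusion

The DCA step of PS-DCA contracts the global optimality gap, up to an error determined by the selected subgradient and the acceptance threshold. For Problem $P_1$, this turns the criticality theorem of [1] into convergence to global minimizers at the optimal oracle rate. For graph Fourier modes, short sums from a dictionary of polynomial size suffice as subgradients. They give an approximation scheme for each fixed mode index on undirected graphs.

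The exponent in Theorem 5.4 is large, and we make no claim of practical efficiency. The polynomial bound also degrades with the imbalance $\chi$. It remains open whether $\chi$ can be removed, and whether the running time can be reduced to a function of $r$ and $\epsilon$ times a fixed polynomial.

## Appendix A. Proof of Proposition 4.4

For $u\in\mathcal S$ and $0<\alpha\le\pi/3$, let $T$ be the support function of
$$K=\{p\mid\|p\|\le1,\ |\langle u,p\rangle|\le\cos\alpha\}.$$
Then $\cos\alpha\,\|\cdot\|\le T\le\|\cdot\|$ and $E^*=\cos\alpha$. If $y\ne0$ and $y/\|y\|\in K$, then $T(y)$, $\partial T(y)$ and $\operatorname{prox}_{\lambda T}(y)$ are the same as for the Euclidean norm.

(1) We use the usual resisting-oracle argument (compare [11]). Run the method on the Euclidean norm, answering subgradient queries at the origin by $0$. The nonzero queries and the output span at most $k+1$ lines.

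A spherical cap of angle $\alpha$ has measure $O(\alpha^{n-1})$. So for $\alpha=c'(n)(k+1)^{-1/(n-1)}$ with $c'(n)$ small enough, some $u$ makes an angle of at least $\alpha$ with all these lines. The run on the corresponding $T$ is identical. Its output has value $1$, and hence error $1-\cos\alpha\ge c(n)k^{-\gamma}$.

(2) Take a unit vector $x^0\perp u$. If $x^k=x^0$, then $l^k=x^0$ and $c_k=1$. The vector $d=w^k-P_K(w^k)$ has norm at most $1-\cos\alpha$. Therefore
$$T(t^k)-B(t^k)=\frac{T(d)-\|d\|}{\rho_k}\ge-\frac{(1-\cos\alpha)^2}{\rho}.$$
For small $\alpha$ no index is accepted, although $E(x^0)=1>E^*$. ∎

## Appendix B. Proof of Proposition 5.6

We reduce from minimum bisection, which is NP-hard for unweighted graphs [24]. Let $H$ be a simple graph with $2h$ vertices and minimum bisection width $\omega\le h^2$. Put $M=5h^2$ and $W=2hM^2$.

Add two vertices $s,t$, each joined to every vertex of $H$ by an edge of weight $W$. Give the vertices of $H$ mass $1$, and put $q_s=q_t=M-h$. The total mass is $2M$. Lemma 5.2, applied with $X=\{y\mid\mathbf 1^\top Qy=0\}$, gives
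$$E^*=\sqrt{2M}\min_{\emptyset\ne S\ne\mathcal V}F(S),\qquad F(S):=\frac{\operatorname{cut}(S)}{\sqrt{q(S)\,q(\mathcal V\setminus S)}}.$$

Suppose first that $S=\{s\}\cup A$, where $A$ consists of $h+j$ vertices of $H$. Then
$$F(S)=\frac{2hW+\operatorname{cut}_H(A)}{\sqrt{M^2-j^2}}.$$
For $j=0$ this is at most $(2hW+h^2)/M\le3hW/M$. For $j\ne0$ it is at least
$$\frac{2hW}{M}\Big(1+\frac1{2M^2}\Big)=\frac{2hW+2h^2}{M}.$$
If $S$ contains neither $s$ nor $t$, then
$$F(S)\ge\frac{2W|S|}{\sqrt{2M|S|}}\ge W\sqrt{2/M}>\frac{3hW}{M}.$$

Up to complementation, these are all the cases. Hence $E^*=\sqrt{2/M}\,(2hW+\omega)$. All data are integers bounded by a polynomial in $h$, and an approximation with relative error $1/(4hW)$ determines $\omega$. ∎

## References

[1] A. Qi, J. Huang, L. Yang, C. Huang. A proximal algorithm incorporating difference of convex functions optimization for solving a class of single-ratio fractional programming. arXiv:2510.19408, 2025.

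[2] S. Sardellitti, S. Barbarossa, P. Di Lorenzo. On the graph Fourier transform for directed graphs. *IEEE J. Sel. Top. Signal Process.* 11, 2017.

[3] B. Girault, A. Ortega, S. Narayanan. Irregularity-aware graph Fourier transforms. *IEEE Trans. Signal Process.* 66, 2018.

[4] L. Yang, A. Qi, C. Huang, J. Huang. Graph Fourier transform based on $\ell_1$ norm variation minimization. *Appl. Comput. Harmon. Anal.* 52, 2021.

[5] M. Hein, T. Bühler. An inverse power method for nonlinear eigenproblems with applications in 1-spectral clustering and sparse PCA. *NIPS*, 2010.

[6] X. Bresson, T. Laurent, D. Uminsky, J. von Brecht. Convergence and energy landscape for Cheeger cut clustering. *NIPS*, 2012.

[7] N. Zhang, Q. Li. First-order algorithms for a class of fractional optimization problems. *SIAM J. Optim.* 32, 2022.

[8] R. I. Boţ, M. N. Dao, G. Li. Extrapolated proximal subgradient algorithms for nonconvex and nonsmooth fractional programs. *Math. Oper. Res.* 47, 2022.

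[9] S. Ge, R. Jiang, Z. Wu. Hybrid active-set proximal algorithms for computing d-stationary points of structured nonsmooth fractional programs. arXiv:2612.16364, 2026.

[10] D. Greenstein, N. Hallak. Achieving directional-stationarity from a single random direction step. arXiv:2605.22045, 2026.

[11] A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. *Mathematika* 48, 2001.

[12] V. Bhattiprolu. Inapproximability of $L_1\to L_2$ subspace distortion. arXiv:2611.22531, 2026.

[13] H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. *STOC*, 2008.

[14] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10, 1974.

[15] E. M. Bronshtein, L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Math. J.* 16, 1975.

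[16] H. Attouch. Viscosity solutions of minimization problems. *SIAM J. Optim.* 6, 1996.

[17] M. Ledoux. On improved Sobolev embedding theorems. *Math. Res. Lett.* 10, 2003.

[18] T. Leighton, S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM* 46, 1999.

[19] G. Even, J. Naor, S. Rao, B. Schieber. Fast approximate graph partitioning algorithms. *SIAM J. Comput.* 28, 1999.

[20] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[21] R. Andersen, K. Lang. An algorithm for improving graph partitions. *SODA*, 2008.

[22] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[23] J. Bolte, A. Daniilidis, A. Lewis. The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. *SIAM J. Optim.* 17, 2007.

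[24] M. R. Garey, D. S. Johnson, L. Stockmeyer. Some simplified NP-complete graph problems. *Theoret. Comput. Sci.* 1, 1976.
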